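# Newton's method for generalized equations: uniform orders beyond two

Claude

*Autonomous unpublished manuscript*

**Abstract** Dontchev and Rockafellar proved that Newton's method for a strongly regular generalized equation converges quadratically, uniformly in a parameter. We ask how far the exponent can be raised for $g(x)+F(x)\ni p$ in $\mathbb R^n$, when the parameter is the whole right side and both $g$ and the local solution mapping are real analytic. Order is measured asymptotically, over many steps. For $n\ge2$ we construct an equation of uniform order $n+1$ and a strongly monotone variational inequality of finite uniform order at least $n^2+1$. Generalized equations with polynomial data of bounded degree can have finite order exponential in $n$. Nevertheless, unless the method terminates in $n$ steps, its order is bounded by a nonexplicit constant depending only on $n$. In the plane, the finite orders are exactly $2,3,4,5,6$, and for equations they are exactly $2$ and $3$.

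**Keywords** Newton's method, generalized equations, variational inequalities, strong regularity, order of convergence, finite termination, differential algebra.

**Mathematics Subject Classification (2020)** 49J53, 65H10, 65K15, 90C31, 12H05

## 1 Introduction and Background

At a particular root of a particular equation, Newton's method can have any integer order $q\ge2$, as $x+x^q=0$ shows. For $q>2$, however, the order in this example falls back to two when the right side is replaced by a small $p\ne0$. One might expect that faster convergence never survives all perturbations of the right side, unless the method finds the solution in finitely many steps.

This expectation fails in the plane. Apply Newton's method near $(1,1)$ to the system
$$x_1^2/x_2=p_1,\qquad x_2^2/x_1=p_2 .$$
The new iterate depends on the old one only through $t=x_2/x_1$, and its own ratio is
$$t^+=t\,\frac{p_1t^3+2p_2}{2p_1t^3+p_2}.$$
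This is Halley's iteration for the cube root of $p_2/p_1$. The convergence is therefore cubic for every $p$ near $(1,1)$.

We study the extent of this phenomenon for the generalized equation
$$g(x)+F(x)\ni p, \tag{1.1}$$
where $g:\mathbb R^n\to\mathbb R^n$ need only be defined locally and $F:\mathbb R^n\rightrightarrows\mathbb R^n$. We speak of an *equation* when $F=0$, and of a *variational inequality* when $F$ is the normal cone mapping of a closed convex set. Newton's iteration is
$$g(x_k)+Dg(x_k)(x_{k+1}-x_k)+F(x_{k+1})\ni p,\qquad x_0=u. \tag{1.2}$$

Its convergence theory began with Josephy [8] and Robinson [12]. Dontchev and Rockafellar [3] showed that, under strong regularity and Lipschitz smoothness, the convergence is quadratic with constants independent of $p$. They deduced that $\log_2\log(1/\rho)+O(1)$ iterations give accuracy $\rho$ for all nearby parameters. Their theory was extended to metrically regular mappings in [1], and rates at a fixed solution under subregularity assumptions are given in [2]. These results guarantee a rate for a class of problems. We know of no earlier work on which rates an individual problem can sustain for all right sides.

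Several ideas from other subjects are relevant. Our notion of order is a parametric form of the asymptotic attraction rate of a fixed point germ, studied by Favre and Jonsson [5] and by Gignac and Ruggiero [7]. Their Jacobian formula controls that rate for planar germs whose Jacobian is not identically zero. Lemma 3.1 below gives control of this kind for germs of any rank. That sufficiently high contact at a general point forces exact contact is familiar in projective differential geometry [10], and Noetherian arguments for bounding multiplicities appear, for instance, in [14]. It is also classical that Halley's method for $\varphi=0$ is Newton's method for $\varphi/\sqrt{\varphi'}$; see [13]. That transformation does not preserve additive dependence on a parameter.

Section 2 constructs problems of high order. Section 3 proves the upper bounds and determines all orders in the plane. We first fix terminology and collect four tools. Norms are Euclidean and $B_r(x)$ is a closed ball. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided estimates with positive constants that are uniform near the reference point.

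**Analytic problems.** We call (1.1) *analytic* at $(\bar x,\bar p)$ if $g$ is real analytic around $\bar x$ and the graph of $(g+F)^{-1}$ coincides near $(\bar p,\bar x)$ with that of a real analytic function $s$, defined around $\bar p$, with $s(\bar p)=\bar x$.

Such a problem is strongly regular. The definition covers every analytic function $F$, including $F=0$, for which $D(g+F)(\bar x)$ is invertible. If $g$ is analytic, $F$ is semialgebraic and $g+F$ is strongly regular, then $s$ is subanalytic. The definition then applies on a dense open set of nearby parameters [4].

With $R(x,x')=g(x')-g(x)-Dg(x)(x'-x)$, iteration (1.2) is locally equivalent to
$$x_{k+1}=s\big(p+R(x_k,x_{k+1})\big). \tag{1.3}$$
By the classical implicit function theorem, this defines $x_{k+1}=N_p(x_k)$ near $\bar x$, analytically in $(x_k,p)$. Moreover,
$$N_p(s(p)+v)=s(p)+Q_p(v)+O(\|v\|^3),\qquad Q_p(v)=\tfrac12Ds(p)D^2g(s(p))[v,v]. \tag{1.4}$$
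For a nonaffine equation, then, the exponent two cannot be improved at the first step. A gain can only appear over several steps.

**Uniform order.** Let $\omega_k$ be the supremum of the integers $q$ for which there is a constant $\gamma$ such that
$$\|N_p^k(u)-s(p)\|\le\gamma\|u-s(p)\|^q\quad\text{for all }(u,p)\text{ near }(\bar x,\bar p). \tag{1.5}$$
Since $\omega_1\ge2$ and $\omega_{j+k}\ge\omega_j\omega_k$, we can define the *uniform order*
$$\omega=\lim_{k\to\infty}\omega_k^{1/k}=\sup_k\omega_k^{1/k}\in[2,\infty].$$
The method *terminates in $k$ steps* if $N_p^k(u)=s(p)$ for all $(u,p)$ near $(\bar x,\bar p)$.

Expand $N_p^k(s(p)+v)-s(p)$ in powers of $v$. Then $\omega_k$ is the least degree of a term whose coefficient is not identically zero in $p$. Thus termination in $k$ steps means $\omega_k=\infty$.

These coefficients are polynomials in the coefficients for $k=1$, so they are all analytic on one ball around $\bar p$. Replacing $(\bar x,\bar p)$ by $(s(p),p)$, with $p$ in that ball, therefore leaves every $\omega_k$ unchanged. We call this *shifting the reference point*.

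**Lemma 1.1 (scalar recursions).** *Let $\nu\ge2$ be an integer. Suppose that $\eta_k(u,p)$, $k\ge1$, are real analytic functions with $\eta_1\not\equiv0$ and*
$$|\eta_{k+1}|\asymp|\eta_k|^\nu,\qquad |\eta_{k+1}|\lesssim\|x_{k+1}-s(p)\|\lesssim|\eta_k| .$$
*Then $\omega=\nu$.*

*Proof.* The function $\eta_1$ vanishes along $u=s(p)$ to some finite order $q\ge1$. Hence $q\nu^{k-1}\le\omega_{k+1}\le q\nu^k$. □

In applying the lemma we use that, for small numbers, $|\eta'|\asymp|\eta-\eta'|^\nu$ implies $|\eta'|\asymp|\eta|^\nu$.

For a nonzero analytic function $K(a,b)$ of two real variables, defined near a point of the diagonal, let $\operatorname{ord}K$ be the largest $j$ such that $(b-a)^j$ divides $K$.

**Lemma 1.2 (Wronskian bound).** *If $K(a,b)=\sum_{i=1}^d\alpha_i(a)\beta_i(b)\not\equiv0$ with $\alpha_i,\beta_i$ analytic, then $\operatorname{ord}K\le d-1$.*

*Proof.* Decreasing $d$ if necessary, assume that the $\beta_i$ are linearly independent. Their Wronskian is then not identically zero. The identities $\partial_b^jK(a,a)=0$ for $0\le j<d$ would force every $\alpha_i$ to vanish. □

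The next statement is the Ritt–Raudenbush basis theorem; see [11, Chapter IX] or [9, Chapter III].

**Theorem 1.3 (basis theorem).** *Let $\mathcal S$ be a set of polynomials over $\mathbb Q$ in finitely many unknown functions of $n$ variables and their partial derivatives of all orders. There is a finite $\mathcal S_0\subset\mathcal S$ such that every member of $\mathcal S$ has a power in the ideal generated by the members of $\mathcal S_0$ and their derivatives. In particular, analytic functions that annihilate $\mathcal S_0$ on an open set annihilate $\mathcal S$ there.*

We also need a standard quantitative form of Graves' theorem.

**Lemma 1.4 (covering).** *Let $h:B_d(x)\to\mathbb R^r$ be continuously differentiable. Suppose that $Dh(x)$ has a right inverse $H$ with $\|H\|\le1/\sigma$, and that $\|Dh-Dh(x)\|\le\sigma/2$ on $B_d(x)$. Then $h(B_d(x))\supset B_{\sigma d/2}(h(x))$.*

*Proof.* For $y$ in the latter ball, $v\mapsto v-h(x+Hv)+y$ is a contraction of $B_{\sigma d}(0)$ into itself. □

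## 2 Newton's method with high uniform order

We begin with the classical method, in which every step solves a linear system.

**Theorem 2.1 (equations of order $n+1$).** *For every $n\ge2$ there is an analytic equation in $\mathbb R^n$ with $Dg(\bar x)=I$ and $\omega=n+1$. In fact, for all $(u,p)$ near $(\bar x,\bar p)$,*
$$\|x_{k+1}-s(p)\|\asymp\|x_k-s(p)\|^{n+1}\quad\text{for all }k\ge1 .$$

*Proof.* Let $S$ be the shift matrix with $Se_1=0$ and $Se_{i+1}=e_i$, and put $P=S+e_ne_1^T$. For $x$ near $\bar x=e_2$, let $\tau(x)$ be the simple zero near $0$ of the polynomial $t\mapsto e_1^Te^{tS}x$. Define
$$T(t)=e^{-tP}e^{tS},\qquad g(x)=T(\tau(x))x,\qquad\bar p=e_2 .$$
Since $T'(t)=-e^{-tP}e_ne_1^Te^{tS}$, we have $T'(\tau(x))x=0$. Therefore $Dg(x)=T(\tau(x))$, so that $Dg(\bar x)=I$ and $N_p(x)=T(\tau(x))^{-1}p$.

Write $t=\tau(x)$, $t^*=\tau(s(p))$ and $\varphi(r)=e_1^Te^{rP}p$. From $p=T(t^*)s(p)$ we get $\varphi(t^*)=0$. Also, $\varphi'$ is close to $1$ near $0$. Differentiating $T^{-1}$ gives
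$$N_p(x)-s(p)=\int_{t^*}^{t}e^{-rS}e_n\,\varphi(r)\,dr, \tag{2.1}$$
and hence $\|N_p(x)-s(p)\|\asymp|t-t^*|^2$.

Multiply (2.1) by $e_1^Te^{t^*S}$, which annihilates $s(p)$. The result is
$$e_1^Te^{t^*S}N_p(x)=\int_{t^*}^t\frac{(t^*-r)^{n-1}}{(n-1)!}\,\varphi(r)\,dr .$$
In absolute value, the left side is comparable to $|\tau(N_p(x))-t^*|$ and the right side to $|t-t^*|^{n+1}$. Thus $\eta_k=\tau(x_k)-t^*$ satisfies
$$|\eta_{k+1}|\asymp|\eta_k|^{n+1},\qquad\|x_{k+1}-s(p)\|\asymp|\eta_k|^2\qquad(k\ge0).$$
This gives the asserted estimate, and Lemma 1.1 gives $\omega=n+1$. □

A set-valued $F$ can confine the iterates to a curve, which permits further cancellation. Let $c,\ell:\mathbb R\to\mathbb R^n$ and $\beta:\mathbb R\to\mathbb R$ be analytic near $\bar t$, with
$$c'(\bar t)\ne0,\quad\ell(\bar t)\ne0,\quad\beta(\bar t)=\ell(\bar t)\cdot\bar p,\quad\beta'(\bar t)\ne\ell'(\bar t)\cdot\bar p. \tag{2.2}$$
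For $p$ near $\bar p$, let $\tau(p)$ be the solution near $\bar t$ of $\beta(t)=\ell(t)\cdot p$.

**Lemma 2.2 (solutions on a curve).** *Suppose that an analytic problem has $s=c\circ\tau$, with $c$ and $\tau$ as above. Put*
$$V(a)=\frac{d}{da}Dg(c(a)),\qquad K(a,b)=\ell(b)\cdot V(a)\big(c(b)-c(a)\big).$$
*If $K\equiv0$, the method terminates in two steps. Otherwise $\omega=1+\operatorname{ord}K$.*

*Moreover, given $c$, every analytic matrix function $V$ arises from an analytic $g$ with $g(c(\bar t))=c(\bar t)$ and $Dg(c(\bar t))=I$.*

*Proof.* Differentiation with respect to $a$ verifies that
$$R(c(a),c(b))=\int_a^bV(r)\big(c(b)-c(r)\big)\,dr. \tag{2.3}$$
By (1.3), $x_k=c(t_k)$ for $k\ge1$, and a step from $c(a)$ to $c(b)$ obeys
$$\beta(b)-\ell(b)\cdot p=\int_a^bK(r,b)\,dr .$$
The absolute value of the left side is comparable to $|b-\tau(p)|$. This settles the case $K\equiv0$.

Otherwise write $K=(b-a)^jK_0$ with $j=\operatorname{ord}K\ge1$. Since $D\tau(\bar p)\ne0$, we can shift the reference point so that $K_0(\bar t,\bar t)\ne0$. Then $|b-\tau(p)|\asymp|b-a|^{j+1}$. Apply Lemma 1.1 with $\eta_k=t_k-\tau(p)$. Here $\eta_1\not\equiv0$, because the recursion also holds at $k=0$ when $u$ lies on the curve.

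For the last assertion, let $\vartheta$ be an analytic local left inverse of $c$, and set
$$A(t)=I+\int_{\bar t}^tV,\qquad G(t)=c(\bar t)+\int_{\bar t}^tAc',$$
$$g(x)=G(\vartheta(x))+A(\vartheta(x))\big(x-c(\vartheta(x))\big).$$
Because $G'=Ac'$, we have $g(c(t))=G(t)$ and $Dg(c(t))=A(t)$. □

**Theorem 2.3 (variational inequalities).** *For every $n\ge2$ there are a compact convex semialgebraic set $C\subset\mathbb R^n$ and a function $g$, analytic and strongly monotone on a neighborhood of $C$, such that the associated variational inequality is analytic at some $(\bar x,\bar p)$ and has $n^2+1\le\omega<\infty$.*

*Proof.* Take $\bar t=1$, $c_i(t)=t^{d_i}+t^{3d_i}$ with $d_i=9^i$, and $\ell=c'$. The conditions
$$\partial_b^jK(a,a)=0,\qquad j=1,\dots,n^2-1,$$
form a homogeneous linear system for the $n^2$ entries of $V(a)$, with coefficients polynomial in $a$. Choose a nonzero polynomial solution $V$. Since $K(a,a)=0$ automatically, $(b-a)^{n^2}$ divides $K$.

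To see that $K\not\equiv0$, expand $bK(a,b)$ in powers of $b$ and use uniqueness of base three expansions. The coefficient of $b^{2d_i}$ is $d_iV_{ii}$. For $i\ne j$, the coefficients of $b^{d_i+d_j}$ and $b^{d_i+3d_j}$ are
$$d_iV_{ij}+d_jV_{ji}\quad\text{and}\quad d_iV_{ij}+3d_jV_{ji}.$$
They can all vanish only if $V=0$.

Let $g$ be given by the last part of Lemma 2.2. It is strongly monotone on an open ball about $\bar x=c(1)$. The vectors $c'(1)=(4d_i)_i$ and $c''(1)=(10d_i^2-4d_i)_i$ are independent, so there is $\bar v$ with $\bar v\cdot c'(1)=0$ and $\bar v\cdot c''(1)<0$. Choose a compact interval $J$ centered at $1$ such that $c(J)$ lies in that ball and $\bar v\cdot c''<0$ on $J$. Put
$$C=\operatorname{conv}c(J),\qquad\bar p=\bar x+\bar v,\qquad\beta(t)=c'(t)\cdot g(c(t)).$$
Then (2.2) holds, since $\beta'(1)-\ell'(1)\cdot\bar p=\|c'(1)\|^2-\bar v\cdot c''(1)>0$.

For $p$ near $\bar p$, the vector $v=p-g(c(\tau(p)))$ is near $\bar v$. The function $t\mapsto v\cdot c(t)$ is therefore concave on $J$, and it is stationary at $\tau(p)$. Hence $v$ is normal to $C$ at $c(\tau(p))$. This point solves the variational inequality, and strong monotonicity makes it the only solution. Thus $s=c\circ\tau$, and Lemma 2.2 applies. □

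The next construction uses a different mechanism. The old and new errors are made to satisfy the same algebraic relation. The failure of their difference to satisfy it is then divisible by the *new* error, which allows a whole chain of squarings within one step. Here $F$ is a nonlinear function, so the subproblems (1.2) are nonlinear.

**Theorem 2.4 (exponential order).** *For every $m\ge2$ there is an analytic problem in dimension $62m$, with $g$ quadratic and $F$ a polynomial function of degree $17$, whose uniform order is the unique positive solution of*
$$\lambda=2\,(2+4/\lambda)^{m-1}. \tag{2.4}$$
*In particular, $2^m<\omega<\infty$.*

*Proof.* For $t=(z_1,w_1,\dots,z_m,w_m)$ put $\chi_0=z_m$ and $\chi_i=w_i-z_i^3$ for $1\le i<m$. Define the even polynomial mapping
$$\Phi(t)=(\chi_0^2,\chi_0^6,\ \chi_1^2,\chi_1^6,\ \dots,\ \chi_{m-1}^2,\chi_{m-1}^6).$$
Give $z_i$ weight $1$ and $w_i$ weight $3$. Each component of $\Phi$ involves a single pair $(z_i,w_i)$ and has weight at most $18$. For each pair there are $62$ monomials of weight between $1$ and $17$. Collect them, for all pairs, in a vector $c(t)=(t,\mu(t))\in\mathbb R^{62m}$.

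We use the polarization familiar from the theory of screw lines [15]. The polynomial mapping $\frac12(\Phi(a)+\Phi(b)-\Phi(a-b))$ is symmetric and vanishes when $a=0$ or $b=0$. It therefore equals $\Gamma(c(a),c(b))$ for a symmetric bilinear mapping $\Gamma$ with values in $\mathbb R^{2m}$. Consequently
$$\Gamma\big(c(a)-c(b),\,c(a)-c(b)\big)=\Phi(a-b). \tag{2.5}$$

Split $x=(x',x'')$ and $p=(p',p'')$ in $\mathbb R^{2m}\times\mathbb R^{60m}$. Take $\bar x=\bar p=0$ and set
$$g(x)=(\Gamma(x,x),0),\qquad F(x)=(x',\,x''-\mu(x'))-g(x).$$
Then $s(p)=c(p')+(0,p'')$ and $R(x,y)=g(y-x)$. By (1.3), for $k\ge1$ we can write $x_k=c(p'+t_k)+(0,p'')$, where $\|t_k\|\asymp\|x_k-s(p)\|$. From (2.5) we obtain
$$t_{k+1}=\Phi(t_k-t_{k+1}), \tag{2.6}$$
a recursion independent of $p$. It also holds for $k=0$ if $u$ has the same form.

All values of $\Phi$ satisfy $w_i=z_i^3$, so this relation holds for $t_k$ when $k\ge2$. Whenever it holds, the identity $a^3-b^3-(a-b)^3=3ab(a-b)$ reduces (2.6) to
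$$z_1^+=(z_m-z_m^+)^2,\qquad z_{i+1}^+=9\big(z_iz_i^+(z_i-z_i^+)\big)^2\quad(1\le i<m), \tag{2.7}$$
where $+$ marks the new iterate. Near zero, $|z_m^+|\le|z_1^+|=|z_m-z_m^+|^2$, and therefore $|z_m-z_m^+|\asymp|z_m|$.

Define a nonnegative matrix $E$ by $E\alpha=\alpha^+$, where
$$\alpha_1^+=2\alpha_m,\qquad\alpha_{i+1}^+=4\alpha_i+2\alpha_i^+ .$$
If $0<\alpha_1\le\dots\le\alpha_m$, then $\alpha^+$ has the same property, and $\alpha_i^+>\alpha_i$. For such $\alpha$, suppose that the $z_i$ are analytic functions of a scalar $\varepsilon$ vanishing to orders at least $\alpha_i$. Induction on $i$ in (2.7) shows that the $z_i^+$ vanish to orders at least $\alpha_i^+$. The same is true with "exactly" in place of "at least."

Let $\mathbf 1=(1,\dots,1)$. Apply the first statement along each line $u=s(p)+\varepsilon v$, beginning at $k=2$. Apply the second along the curve $t_0=(\varepsilon,\varepsilon^3,\dots,\varepsilon,\varepsilon^3)$, beginning at $k=0$. We get
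$$(E^{k-2}\mathbf 1)_1\le\omega_k\le(E^k\mathbf 1)_1 .$$
For $\lambda$ as in (2.4), the positive vector with entries $(2+4/\lambda)^{i-1}$ is an eigenvector of $E$ with eigenvalue $\lambda$. Both bounds are thus comparable to $\lambda^k$. □

For $m=2$ the order is $2+2\sqrt3$, so a uniform order need not be rational.

## 3 Upper bounds for the uniform order

We now show that high order requires high dimension. The difficulty is that Newton's mapping may have deficient rank everywhere, as it does in all the examples above. Its iterates then lie in a thin set, where estimates valid at most points of a ball need not apply. The proof below restores a full-dimensional ball after every step by moving along the fibers of a fixed iterate.

**Lemma 3.1 (lower bound for the errors).** *Let $N$ be an analytic mapping from a neighborhood of $0\in\mathbb R^n$ into $\mathbb R^n$, with $N(0)=0$ and $DN(0)=0$. Suppose that, for some integers $j\ge0$ and $r,M\ge1$:*

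(a) *$\operatorname{rank}DN^j\le r$ near $0$;*

(b) *some $r\times r$ minor $\delta$ of $DN^{j+1}$ has a nonzero Taylor coefficient at $0$ of degree at most $M$.*

*Then for every sufficiently small ball $B$ centered at $0$ there is $\theta\in(0,1)$ such that*
$$\sup_B\|N^k\|\ge\theta^{(2M)^k}\quad\text{for all }k\ge1 .$$

*Proof.* Take $B$ of radius at most $1$, so small that (a) holds and $\|DN\|\le\frac12$ on $B$. By (b), we may also assume that some directional derivative of $\delta$, of order at most $M$, is bounded away from zero on $B$. Put $\Psi=N^j$, and let $L\ge1$ be a Lipschitz constant for $D\Psi$ and $DN^{j+1}$ on $B$.

A finite difference of $\delta$ in that direction gives a constant $\kappa\in(0,1]$ with the following property. For every ball $B_\rho(a)\subset B$ there is $x\in B_{\rho/2}(a)$ with $|\delta(x)|\ge\kappa\rho^M$. Fix such a ball and point, and set
$$\sigma=\kappa\rho^M,\qquad d=\frac{\sigma}{8L},\qquad\rho'=\frac{\sigma d}{2},\qquad z=N(x).$$
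Then $\rho'\le d\le\rho/8$. In particular $B_d(x)\subset B_\rho(a)$, and $B_{4d}(z)\subset B$ because $z\in\frac12B$.

All singular values of $DN^{j+1}(x)$ are at most $1$, so the $r$th largest is at least $|\delta(x)|\ge\sigma$. Choose an $r\times n$ matrix $\pi$ with orthonormal rows such that $\pi DN^{j+1}(x)$ has a right inverse of norm at most $1/\sigma$. Lemma 1.4 gives
$$\pi N^{j+1}(B_d(x))\supset B_{\rho'}(\pi\Psi(z)). \tag{3.1}$$

We claim that
$$y_1,y_2\in B_d(z),\quad\pi\Psi(y_1)=\pi\Psi(y_2)\quad\Longrightarrow\quad\Psi(y_1)=\Psi(y_2). \tag{3.2}$$
Let $A=\pi D\Psi(z)$. Since $A\,DN(x)=\pi DN^{j+1}(x)$, the matrix $A$ has a right inverse $H$ of norm at most $1/\sigma$. The mapping
$$h(y)=H\pi\Psi(y)+(I-HA)y$$
satisfies $Ah=\pi\Psi$, $Dh(z)=I$, and $\|Dh-I\|\le\frac12$ on $B_{4d}(z)$. It is therefore injective there, and its image contains $B_{2d}(h(z))$.

The segment from $h(y_1)$ to $h(y_2)$ lies in $B_{3d/2}(h(z))$. Its preimage is a smooth path from $y_1$ to $y_2$ along which $\pi\Psi$ is constant. On this path $\pi D\Psi=A\,Dh$ has rank $r$, so by (a) it has the same kernel as $D\Psi$. Hence $\Psi$ is constant along the path, which proves (3.2).

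Now let $y\in B_{\rho'}(z)$. As $\pi\Psi$ is nonexpansive, (3.1) provides $x'\in B_d(x)$ with $\pi\Psi(N(x'))=\pi\Psi(y)$. Since $N(x')\in B_d(z)$, it follows from (3.2) that $\Psi(y)=\Psi(N(x'))=N(\Psi(x'))$. We have shown that
$$\Psi(B_{\rho'}(z))\subset N\big(\Psi(B_\rho(a))\big).$$

Starting from $B^{(0)}=B$, repeat this construction. It produces balls $B^{(k)}\subset B$ with radii $\rho_k$ such that
$$\Psi(B^{(k)})\subset N^{j+k}(B),\qquad\rho_{k+1}=\kappa'\rho_k^{2M},\qquad\kappa'=\frac{\kappa^2}{16L}.$$
By (3.1), $\pi N^{j+k}(B)$ contains a ball of radius $\rho_k$ for every $k\ge1$. Since $\kappa'\rho_{k+1}\ge(\kappa'\rho_k)^{2M}$, we conclude that
$$\sup_B\|N^k\|\ge\sup_B\|N^{j+k}\|\ge\rho_k\ge(\kappa'\rho_0)^{(2M)^k}.\qquad\square$$

One consequence is needed below. For any analytic germ $N$ with $N(0)=0$ and $DN(0)=0$, let $r_i$ be the maximal rank of $DN^i$ near $0$. Then $n=r_0\ge r_1\ge\cdots$. If $N^n\not\equiv0$, then $r_n\ge1$, so $r_j=r_{j+1}\ge1$ for some $j<n$. Lemma 3.1 applies with some $M$, and no iterate vanishes identically. Thus
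$$N^k\equiv0\text{ for some }k\quad\Longrightarrow\quad N^n\equiv0. \tag{3.3}$$

**Theorem 3.2 (bounded order or termination).** *For every $n$ there is a finite constant $\Lambda_n$ such that each analytic problem in $\mathbb R^n$ satisfies exactly one of the following:*

(i) *Newton's method terminates in $n$ steps;*

(ii) *$\omega\le\Lambda_n$.*

*In case (ii), for every $p$ near $\bar p$ outside the zero set of a nonzero analytic function, and every sufficiently small neighborhood $U$ of $s(p)$, there is $\theta\in(0,1)$ with*
$$\sup_{u\in U}\|N_p^k(u)-s(p)\|\ge\theta^{\Lambda_n^k}\quad\text{for all }k\ge1. \tag{3.4}$$

*Proof.* We first transfer the iteration to the parameter space, so that all data become functions of the same variables. Define $y'=\widetilde N_p(y)$ near $\bar p$ by
$$y'=p+R(s(y),s(y')). \tag{3.5}$$
This mapping is analytic in $(y,p)$. By (1.3) and (1.4),
$$N_p\circ s=s\circ\widetilde N_p,\qquad\|\widetilde N_p(y)-p\|\lesssim\|s(y)-s(p)\|^2. \tag{3.6}$$

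With $A=Dg\circ s$ and $y_t=y+t(y'-y)$, we have
$$R(s(y),s(y'))=\int_0^1\big(A(y_t)-A(y)\big)Ds(y_t)(y'-y)\,dt .$$
Each Taylor coefficient of this expression at $(y,y')=(p,p)$ is a polynomial over $\mathbb Q$ in the derivatives at $p$ of the $n^2+n$ entries of $A$ and $s$. These polynomials are *universal*: they are the same for all problems in dimension $n$.

There are no terms of degree less than two, so (3.5) can be solved degree by degree without division. Hence the Taylor coefficients at $y=p$ of every minor of $D\widetilde N_p^i(y)$ are also universal polynomials in those derivatives.

There are finitely many minors with $i\le n$. Apply Theorem 1.3 to the set of coefficient polynomials of each of them. We obtain an integer $M\ge1$, depending only on $n$, with this property:

> If all Taylor coefficients of degree at most $M$ of one of these minors vanish identically in $p$, then the minor vanishes identically in $(y,p)$.

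Set $\Lambda_n=2M$.

Suppose first that $\widetilde N_p^n(y)\equiv p$. By (1.3), $N_p(u)=s(y)$ for some $y$ near $\bar p$. Thus (3.6) gives $N_p^{n+1}(u)\equiv s(p)$. Applying (3.3) at each $s(p)$ yields (i).

Otherwise, let $r_i$ be the maximal rank of $D\widetilde N_p^i(y)$ for $(y,p)$ near $(\bar p,\bar p)$. As before, $r_j=r_{j+1}=r\ge1$ for some $j<n$. Choose an $r\times r$ minor of $D\widetilde N_p^{j+1}$ that is not identically zero. One of its Taylor coefficients of degree at most $M$ is a nonzero analytic function of $p$.

Wherever this function does not vanish, Lemma 3.1 applies to $\widetilde N_p$ at its fixed point $p$. By (3.6),
$$\|\widetilde N_p^{k+1}(y)-p\|\lesssim\|N_p^k(s(y))-s(p)\|,$$
and (3.4) follows after decreasing $\theta$.

Finally, suppose that (1.5) held for some $k$ with $q>\Lambda_n^k$. Iterating it would give $\|N_p^{ki}(u)-s(p)\|\le2^{-q^i}$ for all $i$ and all $u$ sufficiently near $s(p)$. This contradicts (3.4), so (ii) holds. The alternatives exclude each other because (i) implies $\omega=\infty$. □

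The basis theorem supplies no value for $\Lambda_n$. For polynomial data of fixed degree, we can determine the growth of the largest finite order up to a constant factor in the exponent.

**Theorem 3.3 (polynomial data).** *For an analytic problem in which $g$ and $F$ are polynomial functions of degree at most $d$, every finite uniform order is at most $d^n$. If $d\ge17$ and $n\ge124$, the supremum of these finite orders lies between $2^{\lfloor n/62\rfloor}$ and $d^n$.*

*Proof.* The lower bound follows from Theorem 2.4 by adjoining equations $x_i=p_i$.

For the upper bound, let $\omega_k<\infty$. Choose $p$ and $v$ so that some coordinate of $N_p^k(s(p)+\varepsilon v)-s(p)$ is not identically zero. The first $k$ Newton steps give $nk$ polynomial equations of degree at most $d$ in $(\varepsilon,x_1,\dots,x_k)$. At $(0,s(p),\dots,s(p))$, their Jacobian in $(x_1,\dots,x_k)$ is block triangular with invertible diagonal blocks $D(g+F)(s(p))$.

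Near this point their complex zero set is thus a smooth curve parameterized by $\varepsilon$. By Bézout's inequality [6], the irreducible component containing it has degree at most $d^{nk}$. That degree bounds its intersection multiplicity with any hyperplane not containing it. The chosen coordinate therefore vanishes to order at most $d^{nk}$, and so $\omega_k\le d^{nk}$. □

In dimension two, the possible orders can be listed without any restriction on degree.

**Theorem 3.4 (orders in the plane).** *For an analytic problem in $\mathbb R^2$, either Newton's method terminates in two steps or*
$$\omega\in\{2,3,4,5,6\}.$$
*All five values occur. If $Ds(\bar p)$ is invertible, in particular for equations, the only finite values are $2$ and $3$. Both occur for equations.*

*Proof.* Assume that the method does not terminate in two steps. By Theorem 3.2 it does not terminate in any number of steps. After shifting the reference point, $Ds$ has constant rank, and this rank is not zero.

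*Case 1: $Ds$ has rank one.* Write $s=c\circ\tau$ with $c'\ne0$ and $D\tau\ne0$. A step from $c(a)$ to $c(b)$ satisfies $b=\tau(p+R(c(a),c(b)))$. The remainder here is not identically zero, since the method does not terminate. Apply Lemma 1.2 to the integrand of (2.3), with the three functions $1,c_1,c_2$. After a further shift,
$$R(c(a),c(b))=(b-a)^\nu W(a,b),\qquad\nu\in\{2,3\},\qquad w(b):=W(b,b)\ne0 .$$

If $D\tau(p)w(\tau(p))\not\equiv0$, shift to a point where it is nonzero. Then $|b-\tau(p)|\asymp|b-a|^\nu$, and $\omega=\nu$ by Lemma 1.1.

Otherwise each level curve $\tau=b$ has the constant tangent direction $w(b)$. Choose a nonvanishing analytic $\ell(b)\perp w(b)$. The function $\ell(\tau(p))\cdot p$ is constant on level curves, so
$$\ell(\tau(p))\cdot p=\beta(\tau(p)) \tag{3.7}$$
for an analytic $\beta$. Differentiation gives $\ell=(\beta'-\ell'\cdot p)\nabla\tau$, which verifies (2.2). The kernel $K$ of Lemma 2.2 is, as a function of $b$, a combination of the six functions $\ell_i$ and $\ell_ic_j$. Hence $1\le\operatorname{ord}K\le5$, and $\omega\in\{2,\dots,6\}$.

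*Case 2: $Ds$ is invertible.* Suppose that $D^2g_1$ and $D^2g_2$ are linearly independent at some $s(p)$. Then the components of $Q_p$ in (1.4) are nonproportional quadratic forms. Their Jacobian is not identically zero, since otherwise Euler's identity would make their ratio constant. Thus $Q_p$ maps nonempty open sets to sets with interior, and none of its iterates vanishes identically. It follows that $\omega_k=2^k$.

In the remaining situation the two Hessians are dependent everywhere, while $g$ is not affine. After a shift and a renumbering,
$$D^2g_1=\mu\,D^2g_2,\qquad D^2g_2\ne0,$$
for an analytic scalar function $\mu$.

Suppose that $\mu$ is constant, and put $w=(\mu,1)$. Then $R=R_2w$, where $R_2$ is the second component of $R$. With $c_p(t)=s(p+tw)$, we have $x_k=c_p(t_k)$ for $k\ge1$, and
$$t_{k+1}=R_2(c_p(t_k),c_p(t_{k+1})).$$
The right side is not identically zero. Write $R_2(c_p(a),c_p(b))=(b-a)^\nu W(p,a,b)$ with $\nu$ maximal. Again (2.3) and Lemma 1.2 give $\nu\in\{2,3\}$. Since $W(p,t,t)=W(p+tw,0,0)$, we may shift so that $W(\bar p,0,0)\ne0$. Lemma 1.1 then gives $\omega=\nu$.

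Suppose finally that $\mu$ is not constant, and shift so that $D\mu\ne0$. Exterior differentiation of $d(\partial_ig_1)=\mu\,d(\partial_ig_2)$ gives $d\mu\wedge d(\partial_ig_2)=0$. Therefore
$$Dg(x)=A(\mu(x)),\qquad A'(t)=w(t)v(t)^T,\qquad w(t)=(t,1),\quad v(t)\ne0 .$$
The differential of $g(x)-A(\mu(x))x$ is $-A'(\mu(x))x\,d\mu$. This function thus has the form $h(\mu(x))$, and $h'(t)+A'(t)x=0$ whenever $t=\mu(x)$. In particular $h'(t)$ is a multiple of $w(t)$, and
$$h'(t)+A'(t)x=(t-\mu(x))\,L(t,x)\,w(t)$$
for an analytic scalar $L$. Differentiating in $x$ shows that $L$ is nonzero at the reference point.

The linearization of $g$ at $x$ is the affine mapping $h(\mu(x))+A(\mu(x))(\cdot)$. With $a=\mu(x)$ and $b=\mu(x')$, it follows that
$$R(x,x')=\int_a^b(r-b)L(r,x')\,w(r)\,dr. \tag{3.8}$$
Put $\tau=\mu\circ s$. For $x'=N_p(x)$ we have $b=\tau(p+R(x,x'))$ and $\|x'-s(p)\|\lesssim|b-a|^2$.

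If $D\tau(p)w(\tau(p))\not\equiv0$, a shift gives $|b-\tau(p)|\asymp|b-a|^2$. Otherwise (3.7) holds with $\ell(b)=(1,-b)$ and, as before, $\beta'-\ell'\cdot p\ne0$. Then (3.8) yields
$$\beta(b)-\ell(b)\cdot p=\int_a^b(r-b)^2L(r,x')\,dr,$$
so that $|b-\tau(p)|\asymp|b-a|^3$. Lemma 1.1, with $\eta_k=\mu(x_k)-\tau(p)$, gives $\omega=2$ or $\omega=3$ respectively.

*Attainment.* For equations, $g(x)=(x_1+x_1^2,x_2)$ has order $2$ at the origin, and Theorem 2.1 gives order $3$.

For the other values take $\bar t=1$, $\bar p=0$, $\beta(t)=t-1$, and
$$c(t)=(t^{d_1},t^{d_2}),\qquad\ell(t)=(t^{f_1},t^{f_2}),\qquad V_{ij}(a)=\gamma_{ij}a^{-f_i-d_j}.$$
Construct $g$ by Lemma 2.2, let $s=c\circ\tau$, and define the set-valued mapping $F=s^{-1}-g$. This is an analytic problem, and its kernel is
$$K(a,b)=\varphi(b/a),\qquad\varphi(t)=\sum_{i,j}\gamma_{ij}\,t^{f_i}(t^{d_j}-1).$$
With $(d_1,d_2)=(1,2)$ and $(f_1,f_2)=(0,2)$, we can obtain any polynomial $\varphi$ of degree at most four that vanishes at $1$. The choices $(t-1)^3$ and $(t-1)^4$ give orders $4$ and $5$.

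Finally take $(d_1,d_2)=(2,13)$, $(f_1,f_2)=(0,7)$ and $(\gamma_{11},\gamma_{12},\gamma_{21},\gamma_{22})=(26,-15,65,1)$. Then
$$\varphi(t)=-11+26t^2-66t^7+65t^9-15t^{13}+t^{20}.$$
At $t=1$, the quantity $(t\,d/dt)^i\varphi$ equals $0$ for $0\le i\le4$ and $360360$ for $i=5$. Hence $\operatorname{ord}K=5$ and $\omega=6$. □

**Remark.** Theorem 3.2 does not extend to arbitrary parameterizations $f(p,x)$. The scalar equation $(x-p)+(x-p)^q=0$ has order $q$ for every $p$. For $n\ge3$ we have not determined the least admissible $\Lambda_n$, nor whether $n+1$ is the largest finite order for equations.

We close by returning to the iteration count of [3], where the method is stopped once
$$\operatorname{dist}\big(p,\,g(x_k)+F(x_k)\big)\le\rho. \tag{3.9}$$
For an analytic problem and $1<q<\omega$, iterating (1.5) gives $\|x_k-s(p)\|\le\theta^{q^k}$ for some $\theta<1$, uniformly near $(\bar x,\bar p)$. The distance in (3.9) is at most $\|R(x_{k-1},x_k)\|$. Thus $\log_q\log(1/\rho)+O(1)$ steps suffice for all nearby right sides. For the problems of Theorem 2.4, this divides the leading term of the bound in [3] by a factor proportional to $n$.

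Conversely, suppose that the method does not terminate in $n$ steps, and take $p$ and $U$ as in (3.4). By strong regularity, (3.9) implies $\|x_k-s(p)\|\lesssim\rho$ for small $\rho$, and subsequent errors are no larger. The worst-case number of steps over starting points in $U$ is therefore at least
$$\log_{\Lambda_n}\log(1/\rho)-O(1).$$
For every analytic problem that does not terminate, the leading term in the estimate of [3] is thus sharp up to a factor depending only on the dimension.

## References

1. Aragón Artacho F. J., Dontchev A. L., Gaydu M., Geoffroy M. H., Veliov V. M.: Metric regularity of Newton's iteration. *SIAM J. Control Optim.* **49** 339–362 (2011).
2. Cibulka R., Dontchev A. L., Kruger A. Y.: Strong metric subregularity of mappings in variational analysis and optimization. *J. Math. Anal. Appl.* **457** 1247–1282 (2018).
3. Dontchev A. L., Rockafellar R. T.: Newton's method for generalized equations: a sequential implicit function theorem. *Math. Program.* **123** 139–159 (2010).
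4. van den Dries L., Miller C.: Geometric categories and o-minimal structures. *Duke Math. J.* **84** 497–540 (1996).
5. Favre C., Jonsson M.: Eigenvaluations. *Ann. Sci. École Norm. Sup.* **40** 309–349 (2007).
6. Fulton W.: *Intersection Theory*, 2nd edition. Springer, Berlin (1998).
7. Gignac W., Ruggiero M.: Growth of attraction rates for iterates of a superattracting germ in dimension two. *Indiana Univ. Math. J.* **63** 1195–1234 (2014).
8. Josephy N. H.: Newton's method for generalized equations and the PIES energy model. Ph.D. Dissertation, University of Wisconsin–Madison (1979).
9. Kolchin E. R.: *Differential Algebra and Algebraic Groups*. Academic Press, New York (1973).
10. Landsberg J. M.: Is a linear space contained in a submanifold? On the number of derivatives needed to tell. *J. Reine Angew. Math.* **508** 53–60 (1999).
11. Ritt J. F.: *Differential Algebra*. AMS Colloquium Publications **33**, New York (1950).
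12. Robinson S. M.: Strongly regular generalized equations. *Math. Oper. Res.* **5** 43–62 (1980).
13. Scavo T. R., Thoo J. B.: On the geometry of Halley's method. *Amer. Math. Monthly* **102** 417–426 (1995).
14. Seigal A. L., Yakovenko S.: Local dynamics of intersections: V. I. Arnold's theorem revisited. *Israel J. Math.* **201** 813–833 (2014).
15. von Neumann J., Schoenberg I. J.: Fourier integrals and metric geometry. *Trans. Amer. Math. Soc.* **50** 226–251 (1941).
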